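\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\td}{\tilde d}
\newcommand{\tK}{\tilde K}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\spn}{span}

\title{Which compact manifolds and metric graphs carry isotropic Gaussian Markov random fields?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a Gaussian random field can be both Markov and isotropic, meaning that its covariance is a continuous function of distance. On a compact connected Riemannian manifold of dimension at least two, we assume that the Cameron--Martin space of such a field contains the smooth functions supported in one ball. We prove that the manifold then has no boundary and that its injectivity radius equals its diameter. By the Blaschke theorem, which in even dimensions above two rests on a recent preprint, these fields exist exactly on round spheres and standard projective spaces, and their precision operators are polynomials in the Laplacian. Among compact connected metric graphs, only trees and cycles carry nonconstant isotropic Markov fields. We prove this for all Gaussian Markov fields in the geodesic metric, and for those of finite order in the resistance metric, which settles a conjecture of Bolin, Simas and Wallin.
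\end{abstract}

\section{Introduction}

Spatial data are often collected on road and river networks, in waters bounded by a coastline, or on curved surfaces. Gaussian models for such data are mainly built in two ways. One takes the covariance to be a function of distance \cite{AMR}. This gives an isotropic field, with constant variance and parameters that are easy to interpret. The other specifies a differential operator as the precision \cite{LRL,BSW24,Borovitskiy}. This gives a Gaussian Markov random field (GMRF), and with it sparse computations. On $\R^n$ the two constructions meet in the Mat\'ern fields of integer order. The subject of this paper is where else they can meet.

For metric graphs, this question was raised by Bolin, Simas and Wallin \cite{BSWMarkov,BSWLink}. In \cite{BSWLink} they showed that GMRFs of order 1 induce faithful graphical models. They deduced that a field with a continuous, strictly positive definite covariance can be Markov of order 1 and isotropic in the geodesic metric only on a tree or a cycle. For the resistance metric their argument needs a homogeneity condition, and they conjectured that no such field exists when it fails. They also asked about higher orders.

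In higher dimensions, the results known to us fix either the space or the operator. Stationary Markov fields on $\R^n$ were described by Pitt \cite{Pitt} and K\"unsch \cite{Kunsch}. Manifolds whose Laplacian has radial fundamental solutions are called harmonic, and Szab\'o \cite{Szabo} proved that the compact simply connected ones are symmetric spaces of rank one. Radiality of Whittle--Mat\'ern covariances is considered in \cite{Radial}. This leaves open whether some other operator, of high order and with coefficients and boundary conditions adapted to the geometry, could produce an isotropic field on a given domain or surface.

Our main result is that this essentially never happens. Suppose that a compact manifold of dimension $n\geq2$ carries an isotropic GMRF whose Cameron--Martin space contains the smooth functions supported in some ball. We prove that the manifold has no boundary and that every geodesic minimizes length up to the diameter. Combined with the Blaschke theorem (Theorem~\ref{thm:blaschke}), this identifies the manifold as a round sphere or a standard projective space, and we then list all such fields. Under the same assumption, polygons and triangulated surfaces carry none.

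We also answer the questions of \cite{BSWLink} on isotropy. In the geodesic metric, a nonconstant isotropic GMRF on a graph with a branch point must be the exponential field on a tree, and no assumption on its order is needed. The same holds in the resistance metric for fields of any finite order, which proves the conjecture. In the metrics with a positive screening parameter introduced recently by Bolin and Simas \cite{BS26}, even branching trees carry no such field of finite order.

Our proofs do not use faithfulness. They start from Pitt's idea \cite{Pitt} that a local Cameron--Martin inner product is a differential expression. The main work is to show that isotropy forces this expression to be smooth and elliptic, although the covariance is only assumed to be continuous. The distance function then inherits the smoothness of a Green's function, and boundaries are excluded by Green's formula.

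Section~\ref{sec:review} collects definitions and known facts, and Section~\ref{sec:main} states the results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:examples} applies them to domains and meshes, and Section~\ref{sec:discussion} describes what remains open.

\section{Isotropic fields and GMRFs on graphs and manifolds}\label{sec:review}

\subsection{Markov fields}

Let $(X,d)$ be a locally compact geodesic metric space, and let $u$ be a centered Gaussian field on $X$ with continuous covariance $K$. We write $K_y=K(\cdot,y)$. The field is \emph{isotropic} in a metric $D$ if $K(x,y)=\rho(D(x,y))$ for a continuous function $\rho$, and \emph{nonconstant} if $K$ is not constant. Unless another metric is named, $D=d$.

For $F\subset X$, let $H(F)$ be the closed linear span of $\{u(x):x\in F\}$, and let $F_\varepsilon$ be the $\varepsilon$-neighborhood of $F$. Put
\[
H_+(F)=\bigcap_{\varepsilon>0}H(F_\varepsilon),\qquad
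\mathcal F_+(F)=\bigcap_{\varepsilon>0}\sigma(u(x):x\in F_\varepsilon).
\]
The map $Z\mapsto\mathbb E[Zu(\cdot)]$ identifies $H(X)$ with the Cameron--Martin space $\cH$, in which $\langle f,K_y\rangle=f(y)$. The Cameron--Martin space of the field restricted to $F$ is the space $\cH|_F$ of restrictions. Restriction is a contraction, and it maps $H(F)$ isometrically onto $\cH|_F$. We use the definitions of \cite{Kunsch,BSWMarkov}.

\begin{definition}
The field $u$ is a GMRF if, for every open $S\subset X$, the $\sigma$-algebras $\mathcal F_+(\overline S)$ and $\mathcal F_+(X\setminus S)$ are conditionally independent given $\mathcal F_+(\partial S)$. On a metric graph, $u$ is Markov of order $p\in\mathbb N$ if it has $p-1$ weak mean-square derivatives along the edges and the conditional independence holds given $u,u',\dots,u^{(p-1)}$ on $\partial S$.
\end{definition}

The space $N(F)=H_+(F)^\perp$ is the closure of the set of $f\in\cH$ that vanish on some $F_\varepsilon$. Since $H_+(F)$ generates $\mathcal F_+(F)$ \cite[Lemma~3.3]{Mandrekar}, the field is a GMRF if, and only if, there is an orthogonal decomposition
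\begin{equation}\label{eq:markov}
N(\partial S)=N(\overline S)\oplus N(X\setminus S)\qquad\text{for every open }S.
\end{equation}
This gives the two locality properties of Pitt and K\"unsch.
\begin{enumerate}
\item[(L1)] If $f\in\cH$ has compact support and $g\in\cH$ vanishes near $\supp f$, then $\langle f,g\rangle=0$.
\item[(L2)] If $S$ is open and relatively compact and $h\in\cH$ vanishes near $\partial S$, then $h1_S\in\cH$.
\end{enumerate}
For (L1), take $S$ to be a small neighborhood of $\supp f$. For (L2), note that $h1_S$ is the component of $h$ in $N(X\setminus S)$.

\subsection{Metrics on graphs}\label{sec:metrics}

Let $\Gamma$ be a compact connected metric graph with geodesic metric $d$. After inserting vertices of degree two, we may assume that it has no loops. For $\kappa\geq0$, let
\[
d_\kappa(x,y)=\sup\Big\{(f(x)-f(y))^2: f\in H^1(\Gamma),\ \int_\Gamma (f'^2+\kappa^2f^2)\leq1\Big\}.
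\]
Then $d_0$ is the resistance metric \cite{AMR}, which equals $d$ on trees, and for $\kappa>0$ the $d_\kappa$ are the Whittle--Mat\'ern metrics of \cite{BS26}. We have $d_\kappa=d+O(d^2)$. Indeed, $d_\kappa\leq d$ by the Cauchy--Schwarz inequality. For the lower bound, test with a function that has slope one between $x$ and $y$ and is cut off at a fixed scale.

We need two explicit formulas. Let $e_1,\dots,e_k$ be the edges at a vertex $v$, and let $x\in e_i$ and $y\in e_j$ lie at arc lengths $s$ and $t$ from $v$. Let $G_v(x,y)$ be the potential at $y$ when a unit current enters at $x$ and $v$ is grounded. This function is symmetric, nonnegative, zero at $v$, and affine in $y$ on each edge apart from a kink at $x$. Hence $G_v(x,y)=\delta_{ij}\min(s,t)+Y_{ij}st$, with $Y_{ij}\geq0$ for $i\neq j$. The total current into $v$ is one, so $c_i:=-Y_{ii}=\sum_{j\neq i}Y_{ij}$. From $d_0(x,y)=G_v(x,x)+G_v(y,y)-2G_v(x,y)$ we get
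\begin{equation}\label{eq:res}
d_0(x,y)=\begin{cases}|s-t|-c_i(s-t)^2,& i=j,\\
s-c_is^2+t-c_jt^2-2Y_{ij}st,& i\neq j.\end{cases}
\end{equation}
If $e_i$ lies on a cycle, then $d_0(x,v)<s$, and so $c_i>0$.

For $\kappa>0$, we have $d_\kappa(x,y)=G(x,x)+G(y,y)-2G(x,y)$, where $G$ is the Green's function of $\kappa^2-\Delta$ with Kirchhoff vertex conditions. For $x,y$ on one edge, write $h=|x-y|$ and $z=x+y$. The function $G+\sinh(\kappa h)/(2\kappa)$ is symmetric and solves the homogeneous equation in each variable. Therefore
\begin{equation}\label{eq:wm}
\begin{aligned}
G(x,y)&=-\frac{\sinh\kappa h}{2\kappa}+C\cosh\kappa h+W(z),\\
d_\kappa(x,y)&=\frac{\sinh\kappa h}{\kappa}+2(W(z)-C)(\cosh\kappa h-1),
\end{aligned}
\end{equation}
where $C$ is a constant and $W''=\kappa^2W$. Thus, for nearby points of one edge, each $D\in\{d,d_0,d_\kappa\}$ is a smooth function of $(h,z)$ with
\begin{equation}\label{eq:expansion}
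D=h+\omega(z)h^2+O(h^3),
\end{equation}
where $\omega$ is $0$, $-c_i$ and $\kappa^2(W-C)$, respectively.

\subsection{Manifolds}

Riemannian manifolds and their boundaries are smooth, and $d$ is the length of the shortest path inside the manifold. A field with an analytic covariance, such as the squared exponential on a convex body, has $H_+(F)=H(X)$ for every nonempty $F$. It is then a GMRF for a trivial reason. The following condition excludes this.

\begin{definition}\label{def:nondeg}
A Gaussian field on a manifold is nondegenerate if $C_c^\infty(U)\subset\cH$ for some nonempty open subset $U$ of the interior.
\end{definition}

By the Cameron--Martin theorem, this says that adding a smooth bump supported in $U$ gives an equivalent law. It holds whenever $\cH$ is a Sobolev space, with any boundary conditions.

The \emph{compact rank-one symmetric spaces} are the round spheres and the real, complex and quaternionic projective spaces and the Cayley plane with their standard metrics, all up to scale. They are two-point homogeneous: any two pairs of points at the same distance are related by an isometry. The next statement was long known as the Blaschke conjecture.

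\begin{theorem}[Blaschke theorem]\label{thm:blaschke}
A closed connected Riemannian manifold of dimension $n\geq2$ whose injectivity radius equals its diameter is a compact rank-one symmetric space.
\end{theorem}

For $n=2$ this is due to Green \cite{Green}. For odd $n$ it follows from work of Berger, Kazdan, Weinstein and Yang; see \cite{Besse,Yang}. The general case is the main theorem of the preprint \cite{OpenAI}. We use that case only in Corollary~\ref{cor:cross}.

\section{The classification}\label{sec:main}

Our main theorem is the following.

\begin{theorem}\label{thm:manifold}
Let $M$ be a complete connected Riemannian manifold of dimension $n\geq2$, possibly with boundary, which carries a nondegenerate isotropic GMRF. Then $M$ has no boundary, and its injectivity radius equals its diameter. In particular, if $M$ is not compact, it has no cut points and is diffeomorphic to $\R^n$.
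\end{theorem}

Together with Theorem~\ref{thm:blaschke}, this determines both the spaces and the fields in the compact case.

\begin{corollary}\label{cor:cross}
A compact connected Riemannian manifold of dimension $n\geq2$, possibly with boundary, carries a nondegenerate isotropic GMRF if, and only if, it is a compact rank-one symmetric space. On such a space, these fields are exactly those with covariance operator $Q(-\Delta)^{-1}$, where $Q$ is a real polynomial of degree greater than $n/2$ that is positive on the spectrum of $-\Delta$.
\end{corollary}

A connected metric graph with no vertex of degree at least three is a path or a cycle. For all other graphs we have the following result.

\begin{theorem}\label{thm:graph}
Let $\Gamma$ be a compact connected metric graph with a vertex of degree at least three. Let $u$ be a nonconstant Gaussian field on $\Gamma$ that is isotropic in the metric $D$.
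\begin{enumerate}[(i)]
\item If $D=d$ and $u$ is a GMRF, then $\Gamma$ is a tree and $\rho(r)=\rho(0)e^{-ar}$ for some $a>0$.
\item If $D=d_0$ and $u$ is Markov of some finite order, the same conclusion holds.
\item If $D=d_\kappa$ with $\kappa>0$, then $u$ is not Markov of any finite order.
\end{enumerate}
\end{theorem}

\begin{remark}
In both $d$ and $d_0$, nonconstant isotropic Markov fields of order 1 exist on every tree \cite{MR} and every cycle \cite[Theorem~2 and Corollary~1]{BSWMarkov}. The list of graphs is therefore sharp. Trees and cycles satisfy the homogeneity condition of \cite{BSWLink}, so part (ii) contains the conjecture in \cite[Section~6]{BSWLink}.
\end{remark}

\section{Additional results and the proofs of Theorems~\ref{thm:manifold} and~\ref{thm:graph}}\label{sec:proofs}

\subsection{Manifolds}\label{sec:manifoldproof}

The proof of Theorem~\ref{thm:manifold} uses five lemmas. We state them for spaces that may have singular points, since this is needed in Section~\ref{sec:examples}. Let $M\subset X$ be an open subset that is a Riemannian manifold of dimension $n\geq2$, possibly with boundary $\partial M$, such that curves in $M$ have the same length in $M$ and in $X$. Let $M^\circ=M\setminus\partial M$. We assume that $u$ is an isotropic GMRF on $X$ and that $C_c^\infty(U)\subset\cH$ for some nonempty open $U\subset M^\circ$.

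Near a point of $\partial M$ we extend the Riemannian metric across the boundary and write $\td$ for the distance in the extension. Near an interior point we put $\td=d$. A \emph{ball} is a geodesic ball for $\td$, always small enough to be strongly convex with $\td^{\,2}$ smooth on it. Functions with compact support in a ball are restricted to $M$ and extended by zero to $X$. Integrals are taken with respect to volume, and $K\varphi=\int K_y\varphi(y)\,dy$, so that $\langle f,K\varphi\rangle=\int f\varphi$.

A nonzero distribution supported at one point $x$ has the form $Tf=\sum_{|\alpha|\leq\ell}t_\alpha\partial^\alpha f(x)$, where $\ell$ is its order. We write $\sigma_T(\xi)=\sum_{|\alpha|=\ell}t_\alpha\xi^\alpha$. We use the symbol classes $S^\mu$ and the standard pseudodifferential calculus \cite[Section~18.1]{Hormander}.

The first lemma is the argument of Peetre \cite{Peetre} that was used by Pitt.

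\begin{lemma}\label{lem:form}
Let $B$ be a ball such that every $f\in C_c^\infty(B)$ defines an element of $\cH$. After shrinking $B$, there are unique distributions $a_\alpha$ on $B$, of which finitely many are nonzero, such that
\begin{equation}\label{eq:form}
\langle f,g\rangle=\sum_\alpha a_\alpha(f\,\partial^\alpha g),\qquad f,g\in C_c^\infty(B).
\end{equation}
The formula also holds for every $g\in\cH$ that is smooth near $\supp f$.
\end{lemma}

\begin{proof}
By the closed graph theorem, the map $C_c^\infty(B)\to\cH$ is continuous. The inner product therefore has a Schwartz kernel, which is supported on the diagonal by (L1). The structure theorem for distributions supported on a linear subspace \cite[Theorem~2.3.5]{Hormander}, in the variables $(x,y-x)$, gives \eqref{eq:form}. Uniqueness follows by taking $g$ equal to a monomial near $\supp f$. The last claim follows from (L1).
\end{proof}

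Next we determine the singularity of $\rho$ at the origin. By isotropy, information obtained at one point then applies at every point.

\begin{lemma}\label{lem:symbol}
There are $m\in\mathbb N$ and $c,\delta>0$ with the following properties.
\begin{enumerate}[(i)]
\item On $(0,\delta)$, the function $\rho$ is smooth and $\rho'\neq0$.
\item On every ball of diameter less than $\delta$, the kernel $\tK(x,y)=\rho(\td(x,y))$ defines a classical pseudodifferential operator with principal symbol $c|\xi|^{-2m}$.
\item Let $T\neq0$ be supported at the center $x$ of such a ball. If $T\tK_y=0$ for all $y$ in an open coordinate half-ball centered at $x$, then $|\xi|^{2m}$ divides $\sigma_T$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: an inverse at one point.} Take a ball $B\subset U$ on which \eqref{eq:form} holds, with $|\alpha|\leq N$. For $\varphi\in C_c^\infty(B)$, the substitution $y=\exp_xv$ moves all dependence on $x$ out of $\rho$, so $K\varphi$ is smooth on $B$. Lemma~\ref{lem:form} gives
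\begin{equation}\label{eq:inverse}
\sum_{|\alpha|\leq N} a_\alpha\,\partial^\alpha(K\varphi)=\varphi\qquad\text{in }\mathcal D'(B).
\end{equation}
Let $E_x$ be the linear space of the vectors
\[
s_\varphi(x)=\big((\partial^\alpha K\varphi(x))_{|\alpha|\leq N},\ \varphi(x)\big),\qquad\varphi\in C_c^\infty(B).
\]
Suppose that $(0,1)\in E_x$ for all $x$. Near a point where $\dim E_x$ is maximal, finitely many $s_{\varphi_i}$ form a basis of $E_x$, so $(0,1)=\sum_i\psi_is_{\varphi_i}$ with smooth $\psi_i$. Multiplying \eqref{eq:inverse} for $\varphi_i$ by $\psi_i$ and summing gives $0=1$. Hence $(0,1)\notin E_{x_0}$ for some $x_0$. This means that there is a distribution $T_0$ supported at $x_0$ with
\begin{equation}\label{eq:point}
T_0(K\varphi)=\varphi(x_0),\qquad\varphi\in C_c^\infty(B).
\end{equation}
Let $q$ be its order and $\sigma=\sigma_{T_0}$.

\emph{Step 2: an equation for $\rho$.} Use normal coordinates at $x_0$ and write $y=r\theta$ with $|\theta|=1$. For $\varphi$ supported away from $x_0$, the chain rule turns \eqref{eq:point} into the distributional identity
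\[
\sum_{j=0}^qb_j(r,\theta)\rho^{(j)}(r)=0,\qquad b_j=\frac1{j!}\,T_0\big[(d(\cdot,y)-r)^j\big].
\]
The chain rule is justified by approximating $\rho$ uniformly by smooth functions. We have $b_q=\sigma(-\theta)$. Near the diagonal we can write
\begin{equation}\label{eq:psi}
d(x,y)=|\Psi(x,y)(x-y)|,
\end{equation}
where $\Psi$ is a smooth positive definite matrix and $\Psi(x,x)^2$ is the metric tensor. Thus $d(rw,r\theta)/r$ is smooth in $(w,r,\theta)$ for $w$ near $0$, up to $r=0$. It follows that $r^{q-j}b_j$ is smooth up to $r=0$. Multiplying the identity by $r^q\sigma(-\theta)$ and integrating over $\theta$, we obtain
\[
r^q\rho^{(q)}+\sum_{j<q}\beta_j(r)\,r^j\rho^{(j)}=0
\]
on an interval $(0,2\delta)$, with $\beta_j$ smooth on its closure. Here $q\geq1$, since $\rho(0)>0$. In particular $\rho$ is smooth on this interval. In the variable $\log r$ the equation is monic, and its coefficients are bounded with all their derivatives. Since $\rho$ is bounded, interpolation on unit intervals shows that $(r\partial_r)^j\rho$ is bounded for every $j$.

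Let $\chi$ be a smooth cutoff that equals $1$ on $[0,\delta]$ and is supported in $[0,2\delta)$. Let $A$ be the Fourier transform of $(\chi\rho)(|v|)$ on $\R^n$. Then $A$ is smooth and radial, and every $(\xi\cdot\partial_\xi)^jA$ is bounded. Hence $A\in S^0$.

\emph{Step 3: the symbol.} For a radial symbol $A_1\in S^\mu$, let $\Op(A_1)$ be the operator on a ball whose kernel is the inverse Fourier transform of $A_1$ at radius $\td(x,y)$. By \eqref{eq:psi} for $\td$, this kernel near the diagonal is
\[
(2\pi)^{-n}\int e^{i(x-y)\cdot\xi}A_1(\Psi^{-1}\xi)\det\Psi^{-1}\,d\xi .
\]
So $\Op(A_1)$ is a pseudodifferential operator, classical if $A_1$ is. Modulo $S^{\mu-1}$, its symbol is $A_1$ evaluated at the Riemannian norm of $\xi$.

Suppose that $A=A_0+A_1$, where both terms are radial, $A_0$ is classical of order $-q$, and $A_1\in S^\mu$. This holds with $A_0=0$ and $\mu=0$. Taking symbols at $x_0$ in \eqref{eq:point} gives
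\[
\sigma(i\xi)A_1(\xi)\equiv1-\big(\text{symbol of }T_0\Op(A_0)\big)\pmod{S^{q+\mu-1}},
\]
and the right side is classical of order $0$. We restrict this relation to a ray on which $\sigma\neq0$ and divide by $\sigma(i\xi)$. Since $A_1$ is radial, it follows that $A_1$ is classical of order $-q$ modulo $S^{\mu-1}$. By induction, $A$ is classical of order $-q$.

Its leading term $c|\xi|^{-q}$ satisfies $c\,\sigma(i\xi)=|\xi|^q$. As $\sigma$ is a polynomial, $q=2m$ is even. As $K$ is positive semidefinite, $c>0$. This proves (ii), because $\tK=\Op(A)$.

The inverse Fourier transform of a classical symbol of integer order has an expansion at the origin in terms $r^j$ and $r^j\log r$, which may be differentiated term by term. The expansion of $\rho$ has a nonconstant term, since otherwise $A$ would decrease rapidly. The first such term fixes the sign of $\rho'$ near $0$. This proves (i) after decreasing $\delta$.

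\emph{Step 4: proof of (iii).} Make a linear change of the coordinates so that $x=0$ and the metric is Euclidean at $x$. Let $\ell$ be the order of $T$. Let $w$ be the distribution $\partial_{y_1}^{2m}(T\tK_y)$ in the variable $y$, cut off near $0$. By (ii), its Fourier transform is a classical symbol whose leading term is a nonzero multiple of
\[
\xi_1^{2m}\sigma_T(\xi)|\xi|^{-2m}.
\]
This term has degree $\ell\geq0$. As $\varepsilon\to0$, the distributions $\varepsilon^{n+\ell}w(\varepsilon\,\cdot)$ therefore converge to its inverse Fourier transform $w_0$. By assumption, $w_0$ vanishes on an open half-space. Also $\Delta^mw_0=0$ off the origin, so $w_0$ is analytic on the connected set $\R^n\setminus\{0\}$. Hence $w_0$ is supported at $0$, and the displayed function is a polynomial. Since $\xi_1$ and $|\xi|^2$ are coprime for $n\geq2$, the claim follows.
\end{proof}

Nondegeneracy now spreads from $U$ to the rest of the manifold.

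\begin{lemma}\label{lem:spread}
Let $x$ be a point of $M^\circ$, or a point of $\partial M$ with a neighborhood in $M$ on which $d=\td$. Then $\cH$ contains every smooth function on $M$ supported sufficiently close to $x$. In particular, $C_c^\infty(M^\circ)\subset\cH$.
\end{lemma}

\begin{proof}
Let $\|\cdot\|_s$ denote Sobolev norms in a chart. We claim that for some ball $B$ centered at $x$,
\begin{equation}\label{eq:coercive}
\|\varphi\|_{-m}\leq C\|K\varphi\|_{\cH},\qquad\varphi\in C_c^\infty(B\cap M^\circ).
\end{equation}
If not, there are $\varphi_j$ with supports shrinking to $x$, $\|\varphi_j\|_{-m}=1$ and $\|K\varphi_j\|_\cH\to0$. Since $\|K\varphi_j\|_\cH^2=\int\varphi_j\tK\varphi_j$, G{\aa}rding's inequality gives
\[
1\leq C\|K\varphi_j\|_\cH^2+C\|\varphi_j\|_{-m-1}^2.
\]
A subsequence converges weakly in $H^{-m}$ and strongly in $H^{-m-1}$. Its limit $T$ is therefore nonzero, and it is supported at $x$. Since $K\varphi_j\to0$ pointwise, we have $T\tK_y=0$ for all $y\in M^\circ\setminus\{x\}$ near $x$. By Lemma~\ref{lem:symbol}(iii), $T$ has order at least $2m$. But an element of $H^{-m}$ supported at a point has order less than $m$. This contradiction proves \eqref{eq:coercive}.

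Let $f\in C_c^\infty(B)$. By \eqref{eq:coercive}, the functional $K\varphi\mapsto\int f\varphi$ is well defined and bounded. By the Riesz theorem, some $h\in\cH$ equals $f$ on $B\cap M$. Now (L2), applied to a slightly smaller ball, gives $f\in\cH$. The last statement follows by a partition of unity.
\end{proof}

\begin{lemma}\label{lem:precision}
There is a formally self-adjoint differential operator $P$ on $M^\circ$, with smooth coefficients and principal symbol $c^{-1}|\xi|^{2m}$, such that $\langle f,g\rangle=\int fPg$ for $f,g\in C_c^\infty(M^\circ)$. For every $y\in X$, we have $PK_y=\delta_y$ on $M^\circ$. Consequently, $K$ is smooth off the diagonal of $M^\circ\times M^\circ$, and $d$ is smooth at all pairs of interior points with $0<d<\delta$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:form} and~\ref{lem:spread}, equations \eqref{eq:form} and \eqref{eq:inverse} hold on a ball $B$ around any $x\in M^\circ$. If $T\neq0$ is supported at $x$, then $\varphi\mapsto T(K\varphi)$ has the nonzero leading symbol $c\,\sigma_T(i\xi)|\xi|^{-2m}$. So no such $T$ annihilates all $K\varphi$, and the $N$-jets of finitely many $K\varphi_i$ form a basis of the space of $N$-jets at $x$. They remain a basis at nearby points. Solving \eqref{eq:inverse} for the $a_\alpha$ shows that these are smooth near $x$.

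The operators $\sum a_\alpha\partial^\alpha$ are determined by the inner product, so they define one formally self-adjoint operator $P$ on $M^\circ$. Its order and principal symbol at each point follow from \eqref{eq:inverse} by comparing leading symbols.

Let $f\in C_c^\infty(B)$ and $h=f-K(Pf)\in\cH$. For $\varphi\in C_c^\infty(B)$,
\[
\int K(Pf)\,\varphi=\int f\,P(K\varphi)=\int f\varphi,
\]
so $h$ vanishes on $B$. Hence $\langle h,f\rangle=0$ by (L1), and $\langle h,K(Pf)\rangle=\int hPf=0$. It follows that $h=0$ on all of $X$. Thus $\int K_yPf=f(y)$ for every $y\in X$, which is the equation $PK_y=\delta_y$.

Off the diagonal, $K$ therefore solves the elliptic equation $(P_x+P_y)K=0$ and is smooth. By Lemma~\ref{lem:symbol}(i), $d=\rho^{-1}\circ K$ is smooth where $0<d<\delta$.
\end{proof}

The last lemma has no counterpart in dimension one, where the exponential covariance is Markov on an interval.

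\begin{lemma}\label{lem:boundary}
The boundary $\partial M$ is empty.
\end{lemma}

\begin{proof}
Suppose that $x_0\in\partial M$. Take boundary normal coordinates $(x',x_n)$ centered at $x_0$, with $M=\{x_n\geq0\}$. Let $V\subset M^\circ$ be a small open coordinate half-ball centered at $x_0$.

\emph{Step 1: $d=\td$ on $V$.} For $x,y\in V$ and $\tau\in[0,1]$, let $z_\tau(x,y)$ be the point at fraction $\tau$ of the $\td$-geodesic from $x$ to $y$. Let $\Omega$ be the set of pairs for which this geodesic lies in $M^\circ$. Then $\Omega$ is open, contains the diagonal, and $d=\td$ on $\Omega$. As $V\times V$ is connected, it suffices to show that $\Omega$ is closed in it.

Otherwise, some limit $(x_*,y_*)\in V\times V$ of points of $\Omega$ has $z_\tau(x_*,y_*)\in\partial M$ for some $0<\tau<1$. By Lemma~\ref{lem:precision}, $d^2-\td^{\,2}$ is smooth near $(x_*,y_*)$. It vanishes on $\Omega$, and so it vanishes to infinite order at $(x_*,y_*)$.

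On the other hand, the function
\[
w\mapsto\frac{\td(x,w)^2}{\tau}+\frac{\td(w,y)^2}{1-\tau}
\]
is strongly convex on a small ball, with minimum $\td(x,y)^2$ at $z_\tau(x,y)$. At the point at fraction $\tau$ of a shortest path in $M$, its value is at most $d(x,y)^2$. Hence
\[
d(x,y)^2-\td(x,y)^2\geq c'\,\td\big(z_\tau(x,y),M\big)^2
\]
for some $c'>0$. The map $z_\tau(x_*,\cdot)$ is a local diffeomorphism. A displacement of $y_*$ of size $\varepsilon$ can therefore make the right side of order $\varepsilon^2$. This contradiction completes the step.

\emph{Step 2: the boundary term.} By Step 1 and Lemma~\ref{lem:spread}, formula \eqref{eq:form} holds on a ball centered at $x_0$. Over $V$, the full symbol of $P$ is that of a parametrix of $\tK$. The homogeneous components of the latter are smooth across $x_n=0$, so the coefficients of $P$ are smooth up to the boundary. Put
\[
\beta(f,g)=\langle f,g\rangle-\int_MfPg.
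\]
This has the form \eqref{eq:form}, with distributions supported in $\{x_n=0\}$. By the structure theorem, for $f$ supported near $x_0$,
\[
\beta(f,g)=\sum_{j\leq L}\ \sum_{|\alpha|\leq L}b_{j\alpha}\big((\partial_n^jf\,\partial^\alpha g)|_{x_n=0}\big),
\]
where $L\geq2m$ and the $b_{j\alpha}$ are distributions in $x'$.

\emph{Step 3: $\beta$ vanishes on formal solutions.} For $x\in\partial M$ near $x_0$, let $R_x$ be the space of $L$-jets at $x$ that are annihilated by $T'\circ P$ for all $T'$ supported at $x$ of order at most $L-2m$. The map $T'\mapsto T'\circ P$ is injective, so $\dim R_x$ is constant. The jets of the functions $K_y$, $y\in V$, lie in $R_x$.

These jets span $R_{x_0}$. Indeed, suppose that $T\neq0$ is supported at $x_0$, has order at most $L$ and annihilates them. By Lemma~\ref{lem:symbol}(iii), there is a $T'$ such that $T-T'\circ P$ has lower order than $T$. This difference still annihilates the $K_y$. By induction $T$ is itself of the form $T''\circ P$, and so it annihilates $R_{x_0}$.

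Choose $y_i\in V$ such that the jets of the $K_{y_i}$ form a basis of $R_x$ for $x=x_0$, and hence for all $x\in\partial M$ near $x_0$. If $f$ is supported close enough to $x_0$, then $\langle f,K_{y_i}\rangle=f(y_i)=0$ and $PK_{y_i}=0$ on $\supp f$. So $\beta(f,K_{y_i})=0$. The traces $\partial_n^jf$ can be prescribed independently, and therefore
\[
\sum_\alpha b_{j\alpha}\,\partial^\alpha K_{y_i}=0\qquad\text{on $\partial M$ near $x_0$, for all $i$ and $j$.}
\]
If $g$ is smooth and $Pg=O(x_n^{L+1})$, the $L$-jet of $g$ along $\partial M$ is a combination of the jets of the $K_{y_i}$ with smooth coefficients. Hence $\beta(f,g)=0$ for all $f$ supported in a fixed neighborhood of $x_0$.

\emph{Step 4: Green's formula.} Fix a nonzero smooth $\psi(x')$ supported close to $0$. The coefficient of $\partial_n^{2m}$ in $P$ is $\pm c^{-1}$. We can thus prescribe the first $2m$ Taylor coefficients in $x_n$ of a function, and solve for the following ones so that its image under $P$ is $O(x_n^{L+1})$. After a cutoff in $x_n$, we obtain two such functions $f$ and $g$, supported near $x_0$, with
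\[
f=\psi(x')+O(x_n),\qquad g=\psi(x')\frac{x_n^{2m-1}}{(2m-1)!}+O(x_n^{2m}).
\]
By Step 3, $\int_MfPg=\langle f,g\rangle=\int_MgPf$. When we integrate by parts, the only boundary term that survives is the one with $2m-1$ normal derivatives on $g$. Thus
\[
\int_M(fPg-gPf)=\pm c^{-1}\int_{\partial M}\psi^2\neq0,
\]
which is a contradiction.
\end{proof}

The remaining step follows the pattern of Allamigeon's theorem on harmonic manifolds; see \cite[Chapter~6]{Besse}.

\begin{proof}[Proof of Theorem~\ref{thm:manifold}]
Take $X=M$. By Lemma~\ref{lem:boundary} there is no boundary. Let $R\in(0,\infty]$ be the diameter, and let $\gamma$ be a unit-speed minimizing geodesic of length $R$, or a ray if $R=\infty$. By Lemma~\ref{lem:precision}, $\rho(r)=K(\gamma(0),\gamma(r))$ is smooth on $(0,R)$. For such $r$, the distance is smooth near $(\gamma(0),\gamma(r))$. Evaluating $PK_{\gamma(r)}=0$ at the fixed point $\gamma(0)$ gives
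\[
\rho^{(2m)}(r)+\sum_{j=1}^{2m-1}b_j(r)\rho^{(j)}(r)+b_0\rho(r)=0,\qquad0<r<R,
\]
where the $b_j$ are smooth and $b_0$ is constant. If $\rho$ were constant on a subinterval, that constant would solve the equation on all of $(0,R)$. By uniqueness $\rho$ would be constant, contrary to nondegeneracy. So $Z=\{r\in(0,R):\rho'(r)=0\}$ has empty interior.

Suppose that $d(x,y)\in(0,R)\setminus Z$. Inverting $\rho$ locally shows that $d(x,\cdot)$ is smooth near $y$. Its gradient has unit length. The gradient flow from $y$ therefore prolongs any minimizing geodesic from $x$ to $y$ to a longer minimizing curve. Hence $y$ is not a cut point of $x$.

The distance to the cut point is a continuous function from the unit tangent bundle to $(0,\infty]$, and this bundle is connected because $n\geq2$. The image of the function is thus an interval that contains $R$ and lies in $Z\cup\{R\}$. It must be $\{R\}$, which proves the theorem.
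\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cross}]
If such a field exists, Theorems~\ref{thm:manifold} and~\ref{thm:blaschke} show that $M$ is a compact rank-one symmetric space. The inner product of $\cH$ is invariant under isometries, and hence so is $P$. On a two-point homogeneous space, every invariant differential operator is a polynomial in the Laplacian \cite[Chapter~II, Section~4]{Helgason}. So $P=Q(-\Delta)$ with $\deg Q=m$. If $e_j$ is a normalized eigenfunction of $-\Delta$ with eigenvalue $\lambda_j$, Lemma~\ref{lem:precision} gives $Q(\lambda_j)=\|e_j\|_\cH^2>0$ and $Ke_j=e_j/Q(\lambda_j)$. A continuous covariance has finite trace, so Weyl's law gives $m>n/2$.

Conversely, let $Q$ be as in the statement, of degree $m$. Then $Q(-\Delta)^{-1}$ has a continuous kernel. The kernel is invariant under isometries, and so is a function of distance. The space $\cH$ is the Sobolev space $H^m(M)$, and functions with disjoint supports are orthogonal in it. If $f\in\cH$ vanishes near $\partial S$, then $f1_S\in\cH$. These two facts give \eqref{eq:markov}.
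\end{proof}

\subsection{Metric graphs}

Let $\Gamma$ and $u$ be as in Theorem~\ref{thm:graph}, with $\rho(0)=1$, and let $v$ be a vertex of degree $k\geq3$. We call an open set \emph{elementary} if it is a sufficiently short interval whose closure lies in the interior of an edge, or a sufficiently small star centered at $v$ whose $k$ arms have distinct lengths. Stars were used to constrain isotropic covariances in \cite{AMR}. The next lemma shows that a single star removes the need for an assumption on the order.

\begin{lemma}\label{lem:germ}
If $D=d$, then $H_+(\partial S)=\spn\{u(x):x\in\partial S\}$ for every elementary $S$.
\end{lemma}

\begin{proof}
Take $\eta>0$ so small that the closed star of radius $2\eta$ at $v$ has the metric of a tree. Let $\Sigma$ be the closed star of radius $\eta$. Every short interval is isometric to one inside an arm of $\Sigma$. It therefore suffices to prove $H_+(F)=\spn u(F)$ for finite sets $F$ in the open arms of $\Sigma$ whose points have distinct distances from $v$.

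Two arms of the larger star form an interval $J=[-2\eta,2\eta]$. The odd elements of $\cH|_J$ are the closed span of the functions $K_t-K_{-t}$, and these vanish on all other arms. So an odd element of $\cH|_J$ extends by zero to the star, with the same norm. The same is true in $\Sigma$.

Choose an odd $\psi\in C_c^\infty(-2\eta,2\eta)$ such that the smooth odd function $g=(K\psi)|_J$ has $g'(0)=1$. This is possible because $\rho$ is not constant near $0$, as otherwise $u$ would be constant. Extend $g$ by zero, and restrict it to the interval formed by the positive arm and a third arm. This shows that $g_+=g1_{[0,2\eta]}$ belongs to $\cH|_J$.

By stationarity, the translates $g_+(\cdot-t)$ with $|t|\leq\eta$ are bounded in $\cH|_{[-\eta,\eta]}$. Every $f\in C_c^\infty(-\eta,\eta)$ equals $\int_{-\eta}^\eta g_+(\cdot-t)w(t)\,dt$, where $w$ solves the Volterra equation
\[
w(x)+\int_{-\eta}^xg''(x-t)w(t)\,dt=f''(x).
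\]
Hence $f\in\cH|_{[-\eta,\eta]}$, with norm at most $C\|f''\|_{L^1}$. Now let $f$ be smooth with compact support in one open arm of $\Sigma$. Let $f^\sharp$ equal $f$ on that arm, minus the mirror image of $f$ on a second arm, and zero elsewhere. By the extension property above, $f^\sharp\in\cH|_\Sigma$ and $\|f^\sharp\|\leq C\|f''\|_{L^1}$.

An element of $H_+(F)$ defines a bounded functional $\Lambda$ on $\cH|_\Sigma$ that annihilates the functions vanishing near $F$. Let $h\in\cH|_\Sigma$ be smooth near $F$ and zero on $F$. Put $h_\varepsilon=\sum_{x\in F}(\chi_{x,\varepsilon}h)^\sharp$, where $\chi_{x,\varepsilon}$ is a cutoff at scale $\varepsilon$ around $x$. Because the distances from $v$ are distinct, $h_\varepsilon=h$ near $F$ for small $\varepsilon$. Because $h(x)=0$, the norms $\|(\chi_{x,\varepsilon}h)''\|_{L^1}$ stay bounded. Thus $h_\varepsilon$ is bounded in $\cH|_\Sigma$ and tends to zero pointwise, and hence weakly. It follows that $\Lambda h=\lim\Lambda h_\varepsilon=0$.

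So $\Lambda$ is a combination of evaluations at $F$ on the subspace of functions that are smooth near $F$. This subspace is dense, since it contains $K\varphi$ for every smooth $\varphi$ with compact support in the open arms. The claim follows.
\end{proof}

\begin{lemma}\label{lem:ode}
Suppose that $u$ is Markov of finite order $p$, or that $D=d$ and $u$ is a GMRF. Then $\rho$ is smooth on some interval $[0,\delta]$, and $a=-\rho'(0)>0$. For elementary $S$, the fields on $\overline S$ and $\Gamma\setminus S$ are conditionally independent given the values on $\partial S$. Moreover, for $x$ in the interior of an edge and every $y\neq x$, the function $K_y$ is smooth near $x$ and
\begin{equation}\label{eq:ode}
K_y''(x)=\lambda(x)K_y(x),\qquad\lambda(x)=\rho''(0)-2a\,\omega(2x).
\end{equation}
\end{lemma}

\begin{proof}
Let $I=[x_1,x_2]$ be a short interval inside an edge. By the definition of order $p$, or by Lemma~\ref{lem:germ}, finitely many Gaussian variables split $I$ from its complement. So the restrictions $K_y|_I$, for $y$ in a short interval $J=[x_2,x_3]$, span a finite-dimensional space. This space is also spanned by the functions $\int\rho(D(\cdot,y))\varphi(y)\,dy$ with $\varphi\in C_c^\infty(x_2,x_3)$. These are smooth on $I$, by the substitution $r=D(x,y)$. Hence $K_{x_2}$ is smooth on $I$ up to the endpoint $x_2$, and so $\rho$ is smooth on some $[0,\delta]$.

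Since $\rho\leq1$, we have $a\geq0$. Suppose that $a=0$, so that $\rho''(0)\leq0$. Take points $y_1,y_2,y_3$ at distance $t$ from $v$ on three different edges. Since $D=d+O(d^2)$,
\[
0\leq\operatorname{Var}\sum_{i=1}^3\big(u(y_i)-u(v)\big)=3\rho''(0)t^2+O(t^3).
\]
Thus $\rho''(0)=0$, so $u$ has mean-square derivative zero on every edge and is constant. This is excluded, and hence $a>0$. The difference quotients of $u$ are then unbounded in $L^2$, so $u$ has no weak derivative. In the finite-order case this forces $p=1$. Together with Lemma~\ref{lem:germ}, this proves the conditional independence.

Consequently $K_y|_I\in\spn\{K_{x_1}|_I,K_{x_2}|_I\}$ for all $y\notin I$. Let $I$ shrink to $x$. Then all $K_y$ with $y\neq x$ are smooth near $x$, and their $2$-jets at $x$ span a space of dimension at most two. By \eqref{eq:expansion},
\begin{equation}\label{eq:Kexp}
K=1-ah+\big(\tfrac12\rho''(0)-a\,\omega(z)\big)h^2+O(h^3).
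\end{equation}
As $y\to x$ from either side, the $2$-jet of $K_y$ at $x$ therefore tends to $(1,\pm a,\lambda(x))$. These two vectors span the space of jets, and both satisfy \eqref{eq:ode}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
(i) Here $\lambda=\rho''(0)$ is constant. Let $R$ be the diameter. For any $r\in(0,R)$, a geodesic of length $R$ contains points $x,y$ at distance $r$ such that $x$ is neither a vertex nor an endpoint. So \eqref{eq:ode} gives $\rho''=\lambda\rho$ on $(0,R)$. Thus
\[
\rho(t\pm s)=\rho(t)f_0(s)\pm\rho'(t)f_1(s),
\]
where $f_0$ and $f_1$ solve the same equation with initial data $(1,0)$ and $(0,1)$.

Take an elementary star with tips $x_i$ at distances $t_i$ from $v$. By Lemma~\ref{lem:ode}, there are weights $w_i$ such that $K(v,y)=\sum_iw_iK(x_i,y)$ for all $y$ outside the star. For $y$ on the $j$th edge, at a small distance $t>\max_it_i$ from $v$, this reads
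\[
\rho(t)=w_j\rho(t-t_j)+\sum_{i\neq j}w_i\rho(t+t_i).
\]
If $\rho$ and $\rho'$ were linearly independent, we would get
\[
\sum_iw_if_0(t_i)=1,\qquad\sum_iw_if_1(t_i)=2w_jf_1(t_j)\quad\text{for every }j.
\]
Summing the second equation over $j$ and using $k\neq2$ shows that its left side is zero. Since $f_1(t_j)\neq0$, all weights vanish, which contradicts the first equation. Hence $\rho(r)=e^{-ar}$.

If $\Gamma$ had a cycle, a shortest one would be isometrically embedded. Take antipodal points $x,y$ on it such that $x$ is not a vertex. Then $K_y=e^{-a\,d(\cdot,y)}$ is not differentiable at $x$, contrary to Lemma~\ref{lem:ode}. So $\Gamma$ is a tree.

(ii) If $\Gamma$ is a tree, then $d_0=d$ and the argument for (i) applies. Otherwise $\Gamma$ properly contains a cycle. We may then take $v$ on this cycle, with an edge $e_i$ at $v$ that belongs to it. In the notation of \eqref{eq:res}, we have $c_i=\sum_{j\neq i}Y_{ij}>0$. The sum has at least two nonnegative terms, so $Y_{ij}<c_i$ for some $j\neq i$.

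On $e_i$ the function $\lambda$ is constant. We apply \eqref{eq:ode} with $x\in e_i$ twice. First we take $y\in e_i$. Then we take $y\in e_j$, at arc length $t$ from $v$, and let $x\to v$. For small $r=t-c_jt^2$ we obtain
\begin{align*}
(1-4c_ir)\,\rho''(r)-2c_i\rho'(r)&=\lambda\rho(r),\\
(1-2Y_{ij}t)^2\rho''(r)-2c_i\rho'(r)&=\lambda\rho(r).
\end{align*}
The difference is $\big(4(c_i-Y_{ij})t+O(t^2)\big)\rho''(r)=0$, so $\rho(r)=1-ar$ near $0$. The first equation then becomes $2ac_i=\lambda(1-ar)$ for all small $r$. This is impossible, since $a>0$ and $c_i>0$.

(iii) Suppose that $u$ is Markov of finite order. For $x>y$ on one edge, we have $\partial_x^2-\partial_y^2=4\partial_h\partial_z$. So \eqref{eq:ode} gives $4\partial_h\partial_zK=(\lambda(x)-\lambda(y))K$. By \eqref{eq:Kexp}, this reads
\[
-8a\,\omega'(z)h=-4a\,\omega'(z)h+O(h^2).
\]
Hence $\omega'=0$, and so $W=0$ on every edge. By \eqref{eq:wm}, the function $G(\cdot,v)$ then has outward derivative $-1/2$ along each of the $k$ edges at $v$. These derivatives must add up to $-1$, which contradicts $k\geq3$.
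\end{proof}

\section{Examples and consequences}\label{sec:examples}

For the singular spaces in this section, the set $U$ in Definition~\ref{def:nondeg} is taken in the smooth part.

\subsection{Boundary effects}

Markov models on bounded domains have distorted variances and correlations near the boundary \cite{LRL}. Robin conditions with variable coefficients and rescalings of the field have been proposed to reduce this \cite{DaonStadler}. On an interval, a Robin condition removes the distortion completely. In higher dimensions no local modification can do so.

\begin{corollary}
Let $X$ be the closure of a bounded connected Lipschitz domain in $\R^n$, $n\geq2$, whose boundary is smooth near at least one point. Then no nondegenerate GMRF on $X$ is isotropic in the shortest-path distance of $X$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:boundary} to the union $M$ of the domain and a smooth open piece of its boundary.
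\end{proof}

For a disk or a rectangle this distance is the Euclidean one. For a polygonal lake with islands it is the distance through the water.

\subsection{Smooth and triangulated surfaces}

By Theorem~\ref{thm:manifold} and Green's theorem, the round sphere and the round projective plane are the only compact smooth surfaces with a nondegenerate isotropic GMRF. In particular, there is none on a torus, or on an ellipsoid that is not a sphere. Triangulating a surface does not help.

\begin{corollary}
Let $X$ be a compact connected surface, possibly with boundary, obtained by gluing finitely many Euclidean triangles along their sides. Then no nondegenerate GMRF on $X$ is isotropic in the geodesic distance.
\end{corollary}

\begin{proof}
Suppose that there is one, and let $M$ be the complement of the vertices. By Lemma~\ref{lem:boundary} there is no boundary. Near a vertex with total angle $\vartheta$, the distance in polar coordinates satisfies
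\[
d\big((s,\phi),(t,0)\big)^2=s^2+t^2-2st\cos\min(|\phi|,\pi),\qquad|\phi|\leq\vartheta/2.
\]
If $\vartheta<2\pi$, this is not differentiable at $\phi=\vartheta/2$. If $\vartheta>2\pi$, it is not twice differentiable at $\phi=\pi$. Both contradict Lemma~\ref{lem:precision} for small $s$ and $t$. So all angles equal $2\pi$, and $X$ is a smooth closed flat surface. This was excluded above.
\end{proof}

\section{Discussion}\label{sec:discussion}

Under the assumptions above, isotropy and the Markov property are compatible only on trees and cycles among compact graphs, and only on rank-one symmetric spaces among compact manifolds of dimension at least two. On other such domains, a model must give up one of the two properties or have it only approximately.

Some cases remain open. Nondegeneracy cannot simply be dropped when there is a boundary, as analytic fields show, but we do not know whether it is needed for nonconstant fields on closed manifolds. We also do not know whether finite order is needed in Theorem~\ref{thm:graph}(ii) and (iii). Lemma~\ref{lem:germ} uses the exact symmetry of a star, which the metrics $d_\kappa$ generally lack. For complete noncompact manifolds, Theorem~\ref{thm:manifold} determines the diffeomorphism type but not the metric, and it is natural to ask whether the manifold must be harmonic. Finally, for applications it would be useful to bound, in terms of the geometry, how close to isotropic a Markov field of a given order can be.

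\end{document}
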